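# An Entropy Law for Experimental Design: Balancing Stationary Outcome Models Beyond the Parametric Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how closely covariate balance can bring the unadjusted treatment effect estimator to the semiparametric efficiency bound. The sample size $n$ is even, and the covariates have a density on the unit cube that is bounded above and below. For any ranking of the Fourier frequencies, in any dimension, we construct one design that multiplies the variance contribution of the $j$th frequency by at most $C\exp(-cn/(j\log^4n))$, for all $j$ at once. A matching lower bound, without the logarithm, holds for every design. This determines the minimax excess variance of every outcome class invariant under periodic translations, up to constants and logarithmic factors in the sample size. For the unit ball of a periodic stationary kernel, it is the squared radius at which metric entropy equals $n$. The method also covers two nonperiodic families. Models with $d$ covariates, interactions of order $r$ and any smoothness $s>0$ have minimax rate $(d^r/n)^{2s/r}$ up to logarithms, provided $d^r\log^3n\le cn$. Analytic models in fixed dimension have rate $\exp(-n^{1/(2d+1)+o(1)})$. The designs are explicit, but we do not show that they can be sampled in polynomial time.

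## 1 Introduction

An experimenter who sees the covariates before assigning treatment can choose among $2^n$ allocations. This paper asks how much precision that choice can buy.

Cytrynbaum (2026) makes the question quantitative. Let $m(\psi)$ be the conditional mean of the average potential outcome, and let $Z_i\in\{-1,1\}$ be the assignments. The scaled variance of the unadjusted estimator exceeds the Hahn (1998) bound by

$$\mathcal V_n=\frac4nE\Big[\Big(\sum_{i=1}^nZ_im(\psi_i)\Big)^2\Big].\tag{1.1}$$

He finds the minimax rate of $\mathcal V_n$ over rough Hölder classes and, up to logarithms, over Sobolev classes with $s\le d/2$. For smoother models, his guarantees for the kernelized Gram-Schmidt walk (GSW) stop improving. Ignoring logarithms, they level off at $1/n$ for full-dimensional models, $d/n$ for additive models and $d^2/n$ for bivariate models. This leaves open whether those floors belong to the problem or to the algorithm, and which property of an outcome class sets its minimax rate.

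For nonparametric regression, the second question has a classical answer. Under mild conditions the minimax risk is $\epsilon^2$, where the metric entropy $H$ of the class satisfies $H(\epsilon)\asymp n\epsilon^2$ (Yang and Barron, 1999). We prove a counterpart for design. For the unit ball of any periodic stationary kernel, the minimax excess variance is $\epsilon^2$, where

$$H(\epsilon)=n\quad\text{up to logarithmic factors in }n.\tag{1.2}$$

Each assignment is therefore worth about one bit of accuracy, however fine the scale. There is no floor at $1/n$.

Our contributions are as follows. All of them assume even $n$ and a covariate density bounded above and below.

1. Section 3 proves a lower bound for all designs. With uniform covariates, the variance of the $j$th best balanced frequency is at least $ce^{-Cn/j}$ times its value under independent assignment.

2. Section 4 attains this profile for every ranking of the frequencies, with $n/\log^4n$ in place of $n$. The constants do not depend on dimension. This yields the minimax excess variance of every translation-invariant class, in the same approximate sense, and the law (1.2).

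3. Section 4 also gives a single design that adapts, in fixed dimension, to periodic models of isotropic, anisotropic, mixed or analytic smoothness.

4. Section 5 drops periodicity for two families. It removes all three floors above, and it finds the minimax exponent for analytic models on the cube. That exponent differs from the periodic one, so (1.2) cannot hold for arbitrary classes.

### 1.1 Related Literature

We work in the framework of Cytrynbaum (2026), whose designs build on Bansal et al. (2019) and Harshaw et al. (2024). Their guarantees use kernels with bounded diagonal, as does kernel thinning (Dwivedi and Mackey, 2024). Our kernels may be exponentially large. Li and Simchi-Levi (2026) and Sudijono et al. (2026) study other second-order questions in experimental design.

Exponentially small imbalance is known for finitely many features. Bertsimas et al. (2015) and Kallus (2018) obtain it for optimized designs, following Karmarkar et al. (1986). Costello (2009) and Turner et al. (2020) give sharp results for vectors with independent coordinates, the latter in growing dimension. Nonparametric balance instead involves nearly $n$ features that may all be functions of one covariate.

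We start from the Fourier representation used by Borgs et al. (2001), Kuperberg et al. (2017), Hoberg and Rothvoss (2019) and Franks and Saks (2020). The multivariate results in this line require a sample size at least quadratic in the number of features. Two steps bring this down to nearly linear here. One compares Fourier integrals through the Prékopa-Leindler inequality, and the other counts nearly integer-valued functions. Our uniform deviation bound follows the chaining argument of Rudelson and Vershynin (2008). The lower bound uses binary expansions in the spirit of Lovász et al. (1986).

## 2 Setup

**Assumption 2.1.** The sample size $n$ is even. The triples $(\psi_i,Y_i(0),Y_i(1))$ are iid with law $P$, and the outcomes have finite variance. The covariate has a density $p$ on $[0,1]^d$ with $0<\underline p\le p\le\overline p<\infty$.

This assumption holds throughout. For odd $n$, a nonzero constant outcome model already forces excess variance of order $1/n$.

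A design $\sigma$ is *admissible* if $Z$ is independent of the potential outcomes given $\psi_{1:n}$ and $E[Z\mid\psi_{1:n}]=0$. The estimator is $\widehat\theta=2n^{-1}\sum_iZ_iY_i$. Its excess variance is $\mathcal V_n(\sigma,P)=n\operatorname{Var}(\widehat\theta)-V^*(P)$, where $V^*$ is the Hahn bound at propensity one half. Proposition 2.3 of Cytrynbaum (2026) shows that (1.1) holds for every admissible design, with $m(\psi)=E[(Y(1)+Y(0))/2\mid\psi]$. For a class $\mathcal F$ of outcome models, write

$$\mathcal V_n^*(\mathcal F)=\inf_{\sigma\text{ admissible}}\ \sup_{P:\,m\in\mathcal F}\mathcal V_n(\sigma,P).$$

We identify the cube with the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and $\|\cdot\|_q$ is the Lebesgue $L^q$ norm. A *frequency* is a nonzero $\omega\in\mathbb Z^d$, with $\omega$ and $-\omega$ identified. Let $m_\omega$ be the projection of $m$ onto the span of $\cos(2\pi\omega'x)$ and $\sin(2\pi\omega'x)$. A *ranking* $\boldsymbol\omega=(\omega_1,\omega_2,\dots)$ is an enumeration of all frequencies. For $N\ge0$, define

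$$S_N(m;\boldsymbol\omega)=\sum_{j\ge1}e^{-N/j}\|m_{\omega_j}\|_2^2.\tag{2.1}$$

Unless stated otherwise, positive constants $c$ and $C$ depend only on $(\underline p,\overline p)$.

## 3 The Limits of Covariate Balance

Suppose the covariates are uniform, and measure the balance of frequency $\omega$ by

$$t_\omega=\frac1nE\Big|\sum_{i=1}^nZ_ie^{2\pi\mathrm i\,\omega'\psi_i}\Big|^2.$$

Independent assignment gives $t_\omega=1$.

**Theorem 3.1 (Design-Agnostic Lower Bound).** *Let the covariates be uniform. For every design and every set $\Lambda$ of $k$ frequencies,*

$$\frac1k\sum_{\omega\in\Lambda}t_\omega\ge ce^{-Cn/k}.\tag{3.1}$$

*Consequently, every admissible design has a ranking $\boldsymbol\omega$ with $t_{\omega_j}\ge ce^{-Cn/j}$ for all $j$. If $P_h$ has uniform covariates and outcome model $m(\cdot+h)$, then*

$$\int_{\mathbb T^d}\mathcal V_n(\sigma,P_h)\,dh\ge c\,S_{Cn}(m;\boldsymbol\omega).\tag{3.2}$$

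*The constants are absolute.*

The proof applies the design to many halves of a sample of size $2n$. The resulting integer vectors have many different parity patterns, and this limits the number of directions in which they can all be small.

## 4 Balancing Beyond the Parametric Rate

### 4.1 Gibbs Designs and an Oracle Inequality

Let $\mathcal H$ be a finite-dimensional Hilbert space of continuous functions on $\mathbb T^d$ with integral zero. Let $W$ be its reproducing kernel and $W_n=[W(\psi_i,\psi_j)]_{i,j}$. The *Gibbs design* draws $z\in\{-1,1\}^n$ with probability

$$\sigma(z)\ \propto\ \mathbf 1\Big\{\sum_iz_i=0\Big\}\exp\Big(-\frac{\pi^2}2z'W_nz\Big).\tag{4.1}$$

It is symmetric under $z\mapsto-z$, hence admissible, and it does not use the density $p$.

The obstacle to very fine balance is parity. If a function takes integer values on the sample and their sum is odd, then every allocation leaves an imbalance of at least one. We therefore need $\mathcal H$ to contain few nearly integer-valued functions. Write $|t|_{\mathbb Z}$ for the distance from $t$ to the integers, and set

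$$Q(f)=\int_{\mathbb T^d}|f(x)|_{\mathbb Z}^2\,dx,\qquad\mathcal N_\delta=\{a+g:\ a\in\mathbb R,\ \|g\|_{\mathcal H}\le n^2,\ Q(a+g)\le\delta\}.$$

**Definition 4.1 (Regular Spaces).** For $K\ge1$ and $L\ge0$, the space $\mathcal H$ is *$(K,L)$-regular* if the following hold.

(R1) $\|g\|_\infty\le e^n\|g\|_{\mathcal H}$ for all $g\in\mathcal H$.

(R2) For all $g\in\mathcal H$ and $0<t\le1$,
$$\sup_{\|h\|_\infty\le t}\|g(\cdot+h)-g\|_\infty\le\sqrt K\sup_{\|h\|_\infty\le t}\|g(\cdot+h)-g\|_2.$$

(R3) For each $\delta\in[1/n,1]$, the set $\mathcal N_\delta$ has a partition into at most $e^{L\delta}$ parts such that $\|g-g'\|_2\le5\sqrt\delta$ whenever $a+g$ and $a'+g'$ share a part.

**Theorem 4.2 (Oracle Inequality).** *There is $c_0>0$ such that the following holds. Let $\mathcal H$ be $(K,L)$-regular with $L+K\log^3n\le c_0n$, and let $\sigma$ be its Gibbs design. For all $a\in\mathbb R$ and $g\in\mathcal H$,*

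$$\frac12\mathcal V_n(\sigma,P)^{1/2}\le\Big(1+\frac{CK\log n}n\Big)E\big[(m(\psi)-a-g(\psi))^2\big]^{1/2}+\frac{\|g\|_{\mathcal H}}{\sqrt n}+e^{-cn/K}\|g\|_2.$$

The leading factor is $1+O(1/\log^2n)$, so unmodeled variation costs almost no more than under independent assignment. The next result shows how large the kernel may be.

**Proposition 4.3 (Stationary Kernels).** *Let $n$ exceed an absolute constant. Let $\mathcal H$ be spanned by the sines and cosines of any $k\le n$ frequencies, with $\|g\|_{\mathcal H}^2=\sum_\omega\|g_\omega\|_2^2/\lambda_\omega$ and $1\le\lambda_\omega\le e^n$. Then $\mathcal H$ is $(2k,L)$-regular with*

$$L=C\log^2n\sum_\omega\log(n\lambda_\omega)+Ck\log^4n.$$

For a stationary kernel, the GSW normalization bounds the sum of the $\lambda_\omega$. Here the constraint is on the sum of their logarithms.

### 4.2 The Entropy Law

Set $N_n=\lfloor cn/\log^4n\rfloor$ for a sufficiently small constant $c$.

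**Theorem 4.4 (Attainable Balance).** *For every dimension $d$ and every ranking $\boldsymbol\omega$, there is an admissible design $\sigma$ that treats exactly half the units and satisfies, for every $P$,*

$$\mathcal V_n(\sigma,P)\le C\,S_{N_n}(m;\boldsymbol\omega).$$

The design is (4.1) with $\lambda_{\omega_j}=e^{N_n/j}$ for $j\le N_n$. On rare covariate samples, it drops frequencies from the end of this list.

Theorems 3.1 and 4.4 describe the same tradeoff from both sides. Call $\mathcal F$ *translation invariant* if $m\in\mathcal F$ implies $m(\cdot+h)\in\mathcal F$ for all $h\in\mathbb T^d$. Define

$$\varepsilon_N^2(\mathcal F)=\inf_{\boldsymbol\omega}\sup_{m\in\mathcal F}S_N(m;\boldsymbol\omega).$$

An *ellipsoid* is a class $\{m:\sum_\omega\|m_\omega\|_2^2/a_\omega^2\le1\}$ with $a_\omega\to0$. Up to the free intercept, the unit ball of every continuous periodic stationary kernel has this form. Let $a_{(1)}\ge a_{(2)}\ge\cdots$ be the ordered semiaxes. Let $e_N(\mathcal F)$ be the least radius at which $2^N$ balls in $L^2$ cover the centered members of $\mathcal F$.

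**Theorem 4.5 (Entropy Law).** *In every dimension, every translation-invariant class satisfies*

$$c\,\varepsilon_{Cn}^2(\mathcal F)\le\mathcal V_n^*(\mathcal F)\le C\,\varepsilon_{N_n}^2(\mathcal F).$$

*If $\mathcal F$ is an ellipsoid, then $\varepsilon_N^2(\mathcal F)=\sup_ja_{(j)}^2e^{-N/j}$ and*

$$c\,e_{\lceil Cn\log n\rceil}^2(\mathcal F)\le\mathcal V_n^*(\mathcal F)\le C\,e_{N_n}^2(\mathcal F).$$

The first statement needs no convexity, smoothness or restriction on $d$. Substituting the semiaxes into the second gives the following rates for periodic models in fixed dimension. Polynomial rates hold up to logarithms.

| Smoothness | Semiaxes $a_\omega$ | Minimax excess variance |
|---|---|---|
| Isotropic | $\lVert\omega\rVert_2^{-s}$ | $n^{-2s/d}$ |
| Anisotropic | $(\sum_l\lvert\omega_l\rvert^{s_l})^{-1}$ | $n^{-2/\sum_ls_l^{-1}}$ |
| Mixed | $\prod_l(1+\lvert\omega_l\rvert)^{-s}$ | $n^{-2s}$ |
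| Analytic | $\exp(-\lVert\omega\rVert_2)$ | $\exp(-n^{1/(d+1)+o(1)})$ |
| Gaussian kernel | $\exp(-\lVert\omega\rVert_2^2)$ | $\exp(-n^{2/(d+2)+o(1)})$ |

The last two rows separate entropy from linear approximation. Analytic models can be approximated by $n$ basis functions with error $\exp(-cn^{1/d})$, but no design balances them that well.

### 4.3 Adaptation to Unknown Smoothness

The design in Theorem 4.4 uses only a ranking, so one choice can serve many classes. Call an ellipsoid *monotone* if $a_\omega$ is a function of $(|\omega_1|,\dots,|\omega_d|)$ that is nonincreasing in each coordinate. Every row of the table is monotone.

**Corollary 4.6 (Adaptive Design).** *Fix $d$, and rank the frequencies by increasing $\prod_l(1+|\omega_l|)$. Simultaneously for all monotone ellipsoids $\mathcal F$, the design in Theorem 4.4 satisfies*

$$\sup_{P:\,m\in\mathcal F}\mathcal V_n(\sigma,P)\le C\,\varepsilon_{N}^2(\mathcal F),\qquad N=\frac{c_dN_n}{\log^{d-1}n},$$

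*where $c_d>0$ depends only on $d$.*

## 5 Efficient Designs Without Periodicity

### 5.1 Structured Nonparametric Balance

Let $\mathcal G_r$ consist of sums of square-integrable functions that each depend on at most $r$ coordinates. Let $m_{\mathcal G_r}$ be the $L^2(P_\psi)$ projection of $m$ onto $\mathcal G_r$, and let $\Delta_r(P)=4E[(m-m_{\mathcal G_r})^2]$. Write the functional ANOVA decomposition as

$$m_{\mathcal G_r}=a+\sum_{1\le|u|\le r}m_u(\psi_u),$$

where $m_u$ integrates to zero in each argument. Let $\mathcal P_{d,r}^s$ contain the laws with $\sum_u\|m_u\|_{H^s([0,1]^u)}^2\le1$. Up to constants in the norm, the cases $r=1$, $r=2$ and $r=d$ include the additive, bivariate and fixed-dimensional Sobolev models of Cytrynbaum (2026).

**Theorem 5.1 (Low-Order Effects).** *Fix $r\ge1$ and $s>0$, and let constants also depend on $(r,s)$. Let $d\ge r$ and $k\ge1$ be integers with $(dk)^r\log^3n\le cn$. There is a Gibbs design such that, for all $P\in\mathcal P_{d,r}^s$,*

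$$\mathcal V_n(\sigma,P)\le\Big(1+\frac{C(dk)^r\log n}n\Big)\Delta_r(P)+Ck^{-2s}.\tag{5.1}$$

*If $d^r\log^3n\le cn$, then under correct specification*

$$c\Big(\frac{d^r}n\Big)^{2s/r}\le\inf_\sigma\sup_{P\in\mathcal P_{d,r}^s,\ \Delta_r(P)=0}\mathcal V_n(\sigma,P)\le C\Big(\frac{d^r\log^3n}n\Big)^{2s/r}.\tag{5.2}$$

The corresponding GSW guarantees have exponent $(2s/r)\wedge1$. By (5.2), the minimax rate keeps improving at every order of smoothness.

### 5.2 Analytic Outcome Models

Fix $d$ and $b>0$. Let $\mathcal A$ contain the real functions on $[0,1]^d$ that extend holomorphically, with modulus at most one, to the set of $z\in\mathbb C^d$ whose coordinates are each within distance $b$ of $[0,1]$.

**Theorem 5.2 (Analytic Models on the Cube).** *For large $n$, with constants also depending on $(d,b)$,*

$$\exp\big(-C(n\log^{2d}n)^{1/(2d+1)}\big)\le\mathcal V_n^*(\mathcal A)\le\exp\big(-c(n/\log n)^{1/(2d+1)}\big).$$

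Periodic and nonperiodic analytic classes both have metric entropy of order $\log^{d+1}(1/\epsilon)$ (Kolmogorov and Tikhomirov, 1959). Their minimax exponents are nonetheless $1/(d+1)$ and $1/(2d+1)$. A polynomial of modest degree can single out an isolated unit in a corner of the cube, and no allocation can offset that unit.

## 6 Discussion

For translation-invariant classes, choosing a minimax design amounts to ranking the frequencies, up to constants and logarithmic factors in $n$. The $j$th frequency can then be balanced to about $n/j$ bits.

Three questions remain open. First, the logarithmic factors in our upper bounds are probably not sharp, and the constants are not tuned for practice. Second, we have not studied variance estimation under Gibbs designs. Third, we can sample (4.1) only by enumeration. Vafa and Vaikuntanathan (2025) show, under lattice hardness assumptions, that polynomial-time algorithms fall far short of the optimal balance of many independent covariates. This suggests that the gap between GSW and (5.2) may be computational when $d$ is large.

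## Appendix A: Proofs

### A.1 Standard Tools

We use the following results.

*Prékopa-Leindler inequality.* If $F_0((x+y)/2)^2\ge F_1(x)F_2(y)$ for nonnegative measurable functions on a Euclidean space, then $(\int F_0)^2\ge\int F_1\int F_2$.

*Dual Sudakov inequality* (Pajor and Tomczak-Jaegermann, 1986). Let $G$ be a standard Gaussian vector in a Euclidean space with a second seminorm $\|\cdot\|$. A Euclidean ball of radius $\rho$ can be partitioned into at most $\exp(C\rho^2(E\|G\|)^2/\epsilon^2)$ sets of $\|\cdot\|$-diameter at most $\epsilon$.

*Talagrand's inequality* (Bousquet, 2002). Let $U=\sup_h|\sum_i(h(\psi_i)-Eh)|$ over a separable class of $[0,1]$-valued functions with variances at most $v$. Then $\Pr(U\ge2EU+t)\le\exp(-ct^2/(nv+t))$.

*Entropy of ellipsoids* (Gordon et al., 1987). An ellipsoid in $\ell_2$ with semiaxes $b_1\ge b_2\ge\cdots$ has $e_N$ between one and six times $\sup_k(2^{-N}b_1\cdots b_k)^{1/k}$.

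We also use the classical Markov, Nikolskii and Bernstein inequalities for polynomials, and standard spline approximation, applied in each coordinate (DeVore and Lorentz, 1993).

### A.2 Proofs for Section 3

**Lemma A.1 (Parity Bound).** *For each subset $B\subseteq[M]$ of even size, let $y(B)\in\{-2,\dots,2\}^M$ be odd exactly on $B$. Let $\Pi$ be an orthogonal projection of rank $b\ge4$. If $B$ is uniform over the even subsets, then $E\|\Pi y(B)\|_2^2\ge be^{-CM/b}$.*

*Proof.* Define $\epsilon$ by $b\epsilon^2=2E\|\Pi y(B)\|_2^2$, and assume $\epsilon\le1$, since otherwise the claim is immediate. By Markov's inequality, at least $2^{M-2}$ subsets satisfy $\|\Pi y(B)\|_2\le\epsilon\sqrt b$. Take any integer $T\ge0$ with $2^T\epsilon\le1$. For each sequence $B_0,\dots,B_{T-1}$ of these subsets, form

$$U=\sum_{t<T}2^ty(B_t).$$

Reducing $U$ modulo two reveals $B_0$. Subtracting $y(B_0)$ and halving reveals $B_1$, and so on. We thus obtain at least $2^{(M-2)T}$ distinct integer points with $\|U\|_2\le2^{T+1}\sqrt M$ and $\|\Pi U\|_2\le\sqrt b$.

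A uniform point $w$ of $[-1/2,1/2]^M$ has $E\|\Pi w\|_2^2=b/12$. Hence at least half of the unit cube around each $U$ lies in the product of two balls. One has radius $2\sqrt b$ in the range of $\Pi$, and the other has radius $3\cdot2^T\sqrt M$ in its kernel. This product has volume at most $C^M2^{T(M-b)}$. Comparing volumes gives $(b-2)T\le CM$, so $\epsilon\ge e^{-CM/b}$. ∎

*Proof of Theorem 3.1.* Draw $M=2n$ uniform covariates. Let $\Gamma$ be the positive semidefinite matrix with entries $\Gamma_{il}=\sum_{\omega\in\Lambda}\cos(2\pi\omega'(\psi_i-\psi_l))$, and set $\kappa=k\wedge M$. Suppose first that $\kappa\ge64$.

We have $\operatorname{tr}\Gamma=Mk$ and $\operatorname{rank}\Gamma\le2\kappa$. Also $E\operatorname{tr}\Gamma^2\le Mk^2+M^2k$. With probability at least one half, therefore, $\operatorname{tr}\Gamma^2\le4(Mk)^2/\kappa$. The eigenvalues below $Mk/(4\kappa)$ carry at most half the trace. On that event, Cauchy-Schwarz shows that the remaining eigenvalues number $b\ge\kappa/16$. Let $\Pi$ project onto their eigenvectors.

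For each $n$-subset $J\subset[M]$, let $y_J$ minimize $y'\Gamma y$ among vectors equal to $\pm1$ on $J$ and zero elsewhere. Running the design on $J$ gives a feasible vector, so $E[y_J'\Gamma y_J]\le n\sum_\Lambda t_\omega$.

Every even subset $B$ is the symmetric difference of two $n$-subsets $J$ and $J'$. Let $y(B)$ minimize $y'\Gamma y$ among the corresponding sums $y_J+y_{J'}$. If $B$ is uniform and $(J,J')$ is uniform given $B$, then $J$ and $J'$ are each uniform by symmetry. Lemma A.1 now gives

$$4n\sum_{\omega\in\Lambda}t_\omega\ge E[y(B)'\Gamma y(B)]\ge\frac12\cdot\frac{Mk}{4\kappa}\cdot\frac\kappa{16}e^{-CM/\kappa}.$$

Since $M/\kappa\le1+2n/k$, this proves (3.1) for $\kappa\ge64$.

For any fixed $z$ and $\epsilon<1$, conditioning on all but one covariate shows that $|\sum_iz_ie^{2\pi\mathrm i\,\omega'\psi_i}|\le\epsilon$ has probability at most $\epsilon$. A union bound over $z$, with $\epsilon=2^{-n-1}$, gives $t_\omega\ge4^{-n-1}/(2n)$. This proves (3.1) when $k<64$ or $M<64$.

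By (3.1), fewer than $n$ frequencies have $t_\omega<ce^{-C}$. List them first, in increasing order of $t_\omega$, and list the others in any order. After decreasing $c$, this ranking has $t_{\omega_j}\ge ce^{-Cn/j}$. Finally, Parseval's identity in $h$ shows that the left side of (3.2) is at least $4\sum_\omega t_\omega\|m_\omega\|_2^2$. ∎

### A.3 Proof of the Oracle Inequality

Impose the hypotheses of Theorem 4.2. Taking $c_0$ small forces $n$ to be large. Condition (R2) at $t=1$ gives

$$\|g\|_\infty\le2\sqrt K\|g\|_2,\qquad\text{and hence}\qquad\dim\mathcal H\le4K\le n.\tag{A.1}$$

Set $\eta_n^2=C_1K\log n/n$. The constant $C_1$ is chosen large first, and $c_0$ is then chosen small. Fix $\eta\in[\eta_n,1/4]$ and put $\delta_0=\eta^2/(16K)$, so that $n\delta_0\ge C_1\log n/16$. For $f=a+g$, write $f_i=f(\psi_i)$ and $\widehat Q(f)=\sum_i|f_i|_{\mathbb Z}^2$.

**Lemma A.2 (Nearly Integer Functions).**

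*(i) If $Q(f)\le\delta_0$, then $\|f-j\|_\infty\le\eta$ for some integer $j$.*

*(ii) Let $\delta\in[1/n,1]$ and $\epsilon>0$, and fix any covariate sample. After an integer is added to each member, $\mathcal N_\delta$ can be partitioned into at most $\exp(L\delta+CK\delta\log n/\epsilon^2)$ parts of diameter at most $\epsilon$ in the seminorm $\max_i|f_i|$.*

*Proof.* (i) Let $w(t)=\sup_{\|h\|_\infty\le t}\|f(\cdot+h)-f\|_\infty$. If $w(t)\le1/2$ and $\|h\|_\infty\le t$, then

$$|f(x+h)-f(x)|=|f(x+h)-f(x)|_{\mathbb Z}\le|f(x+h)|_{\mathbb Z}+|f(x)|_{\mathbb Z}.$$

Condition (R2) then improves the bound to $w(t)\le2\sqrt{K\delta_0}=\eta/2$. Since $w$ is continuous and $w(0)=0$, it follows that $w(1)\le\eta/2$. At some point $f$ is within $\sqrt{\delta_0}\le\eta/4$ of an integer, which proves (i).

(ii) Fix a member $f^0=a^0+g^0$ of each part in (R3). Any other member $f=a+g$ of that part satisfies $|a-a^0|_{\mathbb Z}\le2\sqrt\delta+\|g-g^0\|_2\le7\sqrt\delta$. After an integer shift, $\|f-f^0\|_2\le12\sqrt\delta$. By (A.1), a standard Gaussian element $G$ of $(\mathbb R\oplus\mathcal H,\|\cdot\|_2)$ has $E\max_i|G(\psi_i)|\le C\sqrt{K\log n}$. Apply the dual Sudakov inequality within each part. ∎

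Let $\mathcal E_\eta$ be the event that $\widehat Q(f)\ge\underline p\,nQ(f)/8$ for every $f=a+g$ with $\|g\|_{\mathcal H}\le n^2$ and $Q(f)>\delta_0$.

**Lemma A.3 (Transfer to the Sample).** *For every $i$, $\Pr(\mathcal E_\eta^c\mid\psi_i)\le e^{-cn\eta^2/K}$.*

*Proof.* Dropping unit $i$ only decreases $\widehat Q$, so we use the other $n'=n-1$ units. Fix $\delta=2^l\delta_0\le1$ with $l\ge1$. Let $U=\sup_{\mathcal N_\delta}|\widehat Q-E\widehat Q|$ and $S=\sup_{\mathcal N_\delta}\widehat Q$, so that $S\le\overline pn\delta+U$.

For $f,f'\in\mathcal N_\delta$, the vectors $(|f_j|_{\mathbb Z}^2)_j$ and $(|f_j'|_{\mathbb Z}^2)_j$ are at Euclidean distance at most $2\sqrt S\max_j|f_j-f_j'|_{\mathbb Z}$. Symmetrize, and apply Dudley's entropy bound down to scale $1/n$ using Lemma A.2(ii). Since $0\in\mathcal N_\delta$,

$$EU\le C+C\,E[\sqrt S]\int_{1/n}^1\Big(L\delta+\frac{CK\delta\log n}{\epsilon^2}\Big)^{1/2}d\epsilon\le C+C\sqrt{(\overline pn\delta+EU)\,c_0n\delta}.$$

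For small $c_0$, this gives $EU\le\underline pn'\delta/16$. The functions $|f|_{\mathbb Z}^2$ have variance at most $\overline p\delta$. By Talagrand's inequality, $U\le\underline pn'\delta/4$ except with probability $e^{-cn\delta}$. In that case $\delta/2<Q(f)\le\delta$ implies $\widehat Q(f)\ge\underline pn'\delta/4\ge\underline pnQ(f)/8$. Sum the failure probabilities over $l$. ∎

Now fix the covariates. Integrals over $f=a+g\in\mathbb R\oplus\mathcal H$ use Lebesgue measure, normalized so that $e^{-\|g\|_{\mathcal H}^2/2}$ is a probability density in $g$. For $v\in\mathbb Z^n$ and $I\subset[n]$, define

$$\mathcal C_v=\{f:\ |f_i-v_i|<1/2\text{ for all }i\},\qquad\Psi_I(f)=e^{-\|g\|_{\mathcal H}^2/2}\prod_{i\notin I}|\cos\pi f_i|.$$

The next lemma compares each cell directly with the central one, so no Gaussian approximation of either integral is needed.

**Lemma A.4 (Cell Comparison).** *For every nonempty convex set $\mathcal C\subseteq\mathcal C_v$,*

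$$\int_{\mathcal C}\Psi_I\le\Big(\sup_{\mathcal C}\Psi_I\Big)\int_{\mathcal C_0}\Psi_I.$$

*Proof.* Let $f,f'\in\mathcal C$. Then $(f+f')/2\in\mathcal C$ and $(f-f')/2\in\mathcal C_0$. For all real $\alpha$ and $\beta$,

$$\cos(\alpha+\beta)\cos(\alpha-\beta)=\cos^2\alpha\cos^2\beta-\sin^2\alpha\sin^2\beta\le\cos^2\alpha\cos^2\beta.$$

Apply this with $\alpha+\beta=\pi(f_i-v_i)$ and $\alpha-\beta=\pi(f_i'-v_i)$, where both cosines on the left are positive. Together with the parallelogram identity in $\mathcal H$, it gives

$$\Psi_I(f)\Psi_I(f')\le\Psi_I\Big(\frac{f+f'}2\Big)^2\Psi_I\Big(\frac{f-f'}2\Big)^2.$$

Now apply the Prékopa-Leindler inequality with $F_1=\Psi_I\mathbf 1_{\mathcal C}$, $F_2(f)=F_1(-f)$ and $F_0=(\sup_{\mathcal C}\Psi_I)\Psi_I\mathbf 1_{\mathcal C_0}$. ∎

The strip $\{|f_1|<1/2\}$ is a fundamental domain for integer shifts of $a$. Split it into $\mathcal I=\{\max_i|f_i|\le\eta\}$ and the remainder $\mathcal O$. Put $A=\int_{\mathcal I}\Psi_\varnothing$.

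**Lemma A.5 (Central Dominance).** *On $\mathcal E_\eta$, we have $\int_{\mathcal O}\Psi_I\le4n^{-5}A$ whenever $|I|\le2$.*

*Proof.* We first show that $\int_{\mathcal O}\Psi_I\le n^{-5}\int_{\mathcal C_0}\Psi_I$.

*Step 1: Large norms.* By (R1), the set $\{|a|\le1/(4n),\ \|g\|_{\mathcal H}\le e^{-2n}\}$ lies in $\mathcal C_0$, and the product of cosines exceeds $1/2$ there. Since $\dim\mathcal H\le n$, this gives $\int_{\mathcal C_0}\Psi_I\ge e^{-3n^2}$. The part of the strip with $\|g\|_{\mathcal H}>n^2$ contributes at most $e^{-n^4/8}$, by Gaussian concentration. We may therefore intersect all remaining sets with the convex set $\{\|g\|_{\mathcal H}\le n^2\}$.

Every remaining $f\in\mathcal O$ has $Q(f)>\delta_0$, by Lemma A.2(i). Since $|\cos\pi t|\le\exp(-\pi^2|t|_{\mathbb Z}^2/2)$, on $\mathcal E_\eta$ we have

$$\Psi_I(f)\le Ce^{-cnQ(f)}.\tag{A.2}$$

*Step 2: The central cell.* The set $\mathcal O\cap\mathcal C_0$ is covered by the $2n$ convex sets $\mathcal C_0\cap\{\pm f_i>\eta\}$. By Lemma A.4 and (A.2), they contribute at most $Cne^{-cn\delta_0}\int_{\mathcal C_0}\Psi_I$.

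*Step 3: The other cells.* By Lemma A.4, it remains to bound the sum of $\sup_{\mathcal C_v}\Psi_I$ over $v\ne0$ with $v_1=0$. Split the functions into shells $\delta/2<Q(f)\le\delta$, where $\delta=2^l\delta_0$. Partition each shell by Lemma A.2(ii) with $\epsilon=1/16$. The integer shifts preserve $\Psi_I$ and preserve $v$ modulo constant vectors. It is thus enough to bound the sum, over all parts $\mathcal B$, of $\sum_{v\in\mathbb Z^n}\sup_{\mathcal B\cap\mathcal C_v}\Psi_I$.

Call unit $i$ ambiguous for $\mathcal B$ if the integer nearest to $f_i$ varies over $f\in\mathcal B$. That integer then takes two values, and $|\cos\pi f_i|\le\pi/16<1/4$ throughout $\mathcal B$. With $j$ ambiguous units, $\mathcal B$ meets at most $2^j$ cells, and $\Psi_I^{1/2}\le2^{2-j}$ on $\mathcal B$. Bound the other factor $\Psi_I^{1/2}$ by (A.2). Each part then contributes at most $Ce^{-cn\delta}$.

A shell has at most $e^{Cc_0n\delta}$ parts. For small $c_0$, the sum over all parts and shells is at most $Ce^{-cn\delta_0}$. Taking $C_1$ large makes the total from the three steps at most $n^{-5}\int_{\mathcal C_0}\Psi_I$.

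Finally, $\Psi_I\le2\Psi_\varnothing$ on $\mathcal I$, because $\eta\le1/4$. Hence $\int_{\mathcal C_0}\Psi_I\le2A+\int_{\mathcal O}\Psi_I$, and rearranging proves the lemma. ∎

**Proposition A.6 (Conditional Balance).** *On $\mathcal E_\eta$, the Gibbs design satisfies*

$$E[ZZ'\mid\psi_{1:n}]\preceq(1+17\eta^2)I_n,\qquad E\Big[\Big(\sum_iZ_ib(\psi_i)\Big)^2\,\Big|\,\psi_{1:n}\Big]\le\|b\|_{\mathcal H}^2\quad\text{for all }b\in\mathcal H.\tag{A.3}$$

*Proof.* Let $a$ be uniform on $[0,1]$, and let $g$ be an independent standard Gaussian element of $\mathcal H$. Since $\sum_iz_i$ is even, the weight in (4.1) equals $E_f\exp(\mathrm i\pi\sum_iz_if_i)$. Its average over $z\in\{-1,1\}^n$ is $\mathcal Z=E_f\prod_i\cos\pi f_i$.

Because $n$ is even, this integrand and those below have period one in $a$. We may therefore integrate over the strip. All cosines are positive on $\mathcal I$, so Lemma A.5 gives

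$$\mathcal Z\ge(1-4n^{-5})A,\qquad E_f\prod_i|\cos\pi f_i|\le2\mathcal Z.$$

For $i\ne j$, the same averaging gives

$$\mathcal Z\,E[Z_iZ_j\mid\psi_{1:n}]=-E_f\Big[\sin\pi f_i\,\sin\pi f_j\prod_{l\ne i,j}\cos\pi f_l\Big].$$

Fix $y\in\mathbb R^n$. On $\mathcal I$,

$$-\sum_{i\ne j}y_iy_j\tan\pi f_i\tan\pi f_j\le\sum_iy_i^2\tan^2\pi f_i\le16\eta^2\|y\|_2^2.$$

By Lemma A.5 with $I=\{i,j\}$, the set $\mathcal O$ contributes at most $4n^{-4}A\|y\|_2^2$. Dividing by $\mathcal Z$ and adding the diagonal term $\|y\|_2^2$ proves the first bound.

For the second bound, let $\mu_z=\pi\sum_iz_iW(\psi_i,\cdot)$. Completing the square gives

$$e^{\langle b,\mu_z\rangle_{\mathcal H}}e^{-\|\mu_z\|_{\mathcal H}^2/2}=e^{\|b\|_{\mathcal H}^2/2}E_g\,e^{\mathrm i\langle\mu_z-b,\,g\rangle_{\mathcal H}}.$$

Multiply by $E_ae^{\mathrm i\pi a\sum_iz_i}$, average over $z$, and take absolute values inside $E_f$. This yields

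$$E\big[e^{\pi\sum_iZ_ib(\psi_i)}\mid\psi_{1:n}\big]\le e^{\|b\|_{\mathcal H}^2/2}\,\frac{E_f\prod_i|\cos\pi f_i|}{\mathcal Z}\le2e^{\|b\|_{\mathcal H}^2/2}.$$

Take $\|b\|_{\mathcal H}=1$. Sign symmetry and $\cosh t\ge1+t^2/2$ bound the second moment by $2(2\sqrt e-1)/\pi^2<1$. ∎

*Proof of Theorem 4.2.* The design balances $a$ exactly. By Minkowski's inequality, we may treat $g$ and $R=m-a-g$ separately.

For $R$, use Proposition A.6 with $\eta=\eta_n$. Outside $\mathcal E_{\eta_n}$, use $(\sum_iZ_iR(\psi_i))^2\le n\sum_iR(\psi_i)^2$. For large $C_1$, Lemma A.3 gives $\Pr(\mathcal E_{\eta_n}^c\mid\psi_i)\le n^{-2}$. Hence

$$\frac1nE\Big(\sum_iZ_iR(\psi_i)\Big)^2\le(1+17\eta_n^2+n^{-1})E[R(\psi)^2].$$

For $g$, take $\eta=1/4$. By (A.1),

$$\frac1nE\Big(\sum_iZ_ig(\psi_i)\Big)^2\le\frac{\|g\|_{\mathcal H}^2}n+4nKe^{-cn/K}\|g\|_2^2.$$

Since $n/K\ge\log^3n$, the factor $4nK$ is absorbed by decreasing $c$. ∎

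### A.4 Counting Nearly Integer Functions

We verify (R3) by identifying a function from its increments, starting with very short shifts and doubling their length. Let $x$ be uniform on $\mathbb T^d$, and let $\xi$ be independent and uniform on $[-1,1]^d$. Define

$$D_tu(x,\xi)=u(x+t\xi)-u(x).$$

Norms of $D_tu$ refer to the joint law of $(x,\xi)$. The triangle inequality and Parseval's identity give

$$\|D_tu\|_2\le2\|D_{t/2}u\|_2,\qquad\|D_tu\|_2^2=\sum_\omega\beta_t(\omega)\|u_\omega\|_2^2.\tag{A.4}$$

Here $\beta_t(\omega)=2(1-\prod_l\operatorname{sinc}(2\pi t\omega_l))\asymp1\wedge t^2\|\omega\|_2^2$, with absolute constants. The lower estimate follows from $|\operatorname{sinc}y|\le\exp(-c(1\wedge y^2))$.

Fix $\delta\in[1/n,1]$ and put $q=2\log n$. Call a partition of $\mathcal N_\delta$ *$t$-fine* if every difference $u$ of two functions in the same part satisfies $\|D_tu\|_2\le5\sqrt\delta$. The trivial partition is $t$-fine for small $t$. A $1$-fine partition has the property required in (R3), since $\beta_1(\omega)=2$.

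**Lemma A.7 (Doubling Step).** *In a $(t/2)$-fine partition, differences within parts satisfy $\|D_tu\|_2\le10\sqrt\delta$. Any partition in which they satisfy $\|D_tu\|_q\le1/10$ is $t$-fine.*

*Proof.* The first claim is (A.4). For the second, $|D_tu|_{\mathbb Z}$ has $L^2$ norm at most $4\sqrt\delta$, because $u$ is a difference of two members of $\mathcal N_\delta$. It equals $|D_tu|$ wherever $|D_tu|\le1/2$. The remaining set contributes at most $2^{q-2}\|D_tu\|_q^q\le5^{-q}\le\delta$ to $\|D_tu\|_2^2$. ∎

*Proof of Proposition 4.3.* Every $g\in\mathcal H$ satisfies $\|g\|_\infty\le\sqrt{2k}\|g\|_2$, and $\mathcal H$ is closed under translation. This gives (R1) and (R2).

For (R3), start with the trivial partition at a sufficiently small dyadic scale, and double the scale until it reaches one. Suppose the current partition is $(t/2)$-fine. Call a frequency *high* if $t\|\omega\|_2\ge1$, *low* if $t\|\omega\|_2\sqrt{\lambda_\omega}\le n^{-4}$, and *middle* otherwise. We refine the partition until each group contributes at most $1/30$ to $\|D_tu\|_q$. By Lemma A.7, it is then $t$-fine. The *cost* of a refinement is the increase in the logarithm of the number of parts.

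*Low frequencies.* The variable $\omega'\xi/\|\omega\|_2$ is sub-Gaussian, so $\|D_tu_\omega\|_q\le C\sqrt q\,t\|\omega\|_2\|u_\omega\|_2$. Also $\|u_\omega\|_2\le2n^2\sqrt{\lambda_\omega}$. The low frequencies contribute at most $Ck\sqrt q/n^2\le1/30$, at no cost.

*Middle frequencies.* Suppose there are $k_t$ of them. Give their span the Euclidean norm $\|D_t\cdot\|_2$, and let $G$ be a standard Gaussian element. At a given $(x,\xi)$, the variance of $D_tG$ is at most $C\sum_\omega(\omega'\xi)^2/\|\omega\|_2^2$. This sum has $L^{q/2}$ norm at most $Cqk_t$, so $E\|D_tG\|_q\le Cq\sqrt{k_t}$.

By Lemma A.7 and (A.4), the middle components within each part lie in a Euclidean ball of radius $10\sqrt\delta$. The dual Sudakov inequality gives the required refinement at cost $C\delta q^2k_t$. Each frequency is middle for at most $C\log(n\lambda_\omega)$ dyadic scales. The total cost is therefore at most $C\delta q^2\sum_\omega\log(n\lambda_\omega)$.

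*High frequencies.* Sort all $k$ frequencies by decreasing length, and put $\ell=1+\log_2k$. A *block* is a set of positions $\{i2^j+1,\dots,(i+1)2^j\}$ in this list. The high frequencies form an initial segment, which is a disjoint union of at most $\ell$ blocks.

The first time a block $B$ is needed, the components $u_B=\sum_{\omega\in B}u_\omega$ satisfy $\|u_B\|_2\le C\sqrt\delta$, because $\beta_t\ge c$ on $B$. A standard Gaussian element of their span, for the norm $\|\cdot\|_2$, has expected $L^q$ norm at most $C\sqrt{q|B|}$. We may thus refine until $\|u_B\|_q\le1/(60\ell)$, at cost $C\delta q\ell^2|B|$.

This property persists under later refinements, so each block is paid for only once. Since $\|D_tu_B\|_q\le2\|u_B\|_q$, the high frequencies contribute at most $1/30$. The sizes of all blocks sum to at most $k\ell$, so their total cost is at most $C\delta q\ell^3k$.

Adding the two costs proves the proposition. ∎

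### A.5 Remaining Proofs for Section 4

*Proof of Theorem 4.4.* Write $N=N_n$ and $m_j=m_{\omega_j}$. If $N=0$, use complete randomization. Otherwise $n$ is large. For $1\le k\le N$, let $\mathcal H_k$ be the space in Proposition 4.3 for the first $k$ frequencies, with $\lambda_{\omega_j}=e^{N/j}$. Since $\sum_{j\le k}N/j\le CN\log n$, it is regular with

$$L+K\log^3n\le CN\log^4n\le c_0n.$$

Say that $k$ is *accepted* if, at the realized covariates, the Gibbs design for $\mathcal H_k$ satisfies (A.3) with $\eta=1/4$. Let $k=0$ denote complete randomization, which is always accepted. Use the design for the largest accepted index $\widehat k$. This index depends only on the covariates, so the design is admissible. Lemma A.3 and Proposition A.6 give $\Pr(\widehat k<j)\le e^{-cn/j}$ for $j\le N$.

The intercept is balanced exactly. Split the rest of $m$ into the ranges $j\le\widehat k$, $\widehat k<j\le N$ and $j>N$. Their expected squared imbalances are at most, respectively,

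$$\sum_{j\le N}e^{-N/j}\|m_j\|_2^2,\qquad2Nn^2\sum_{j\le N}\Pr(\widehat k<j)\|m_j\|_2^2,\qquad3n\overline p\sum_{j>N}\|m_j\|_2^2.$$

The first and third bounds follow from (A.3). The second uses $\|m_j\|_\infty^2\le2\|m_j\|_2^2$ and Cauchy-Schwarz. For $j\le N$ we have $n/j\ge\log^4n$, so $2Nn^2e^{-cn/j}\le e^{-N/j}$. For $j>N$ we have $e^{-N/j}\ge e^{-1}$. Substituting in (1.1) proves the theorem. ∎

*Proof of Theorem 4.5.* The first statement follows from (3.2) and Theorem 4.4.

For an ellipsoid, $\sup_mS_N(m;\boldsymbol\omega)=\sup_ja_{\omega_j}^2e^{-N/j}$. Any ranking puts one of the $j$ longest semiaxes in position $j$ or later. The decreasing order therefore gives the infimum, and $\varepsilon_N^2=\sup_ja_{(j)}^2e^{-N/j}$.

Now use the entropy formula in Section A.1, with each semiaxis repeated twice. Taking $k=2j$ gives $e_N^2\ge a_{(j)}^22^{-N/j}$, so $e_N\ge\varepsilon_N$. Conversely, for $M\ge2$ we have $a_{(j)}\le\varepsilon_Me^{M/(2j)}$. The geometric mean of the first $k$ semiaxes is then at most $\varepsilon_M\exp(M(1+\log k)/k)$. The exponential factor is bounded for $k>M^2$. For $k\le M^2$, it is at most $2^{N/k}$ once $N\ge CM\log M$. Thus $e_N\le C\varepsilon_M$ for such $N$, and we take $M=Cn$. ∎

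*Proof of Corollary 4.6.* Fix $\omega$, let $j$ be its rank, and put $i=\prod_l(1+|\omega_l|)-1$. There are $i$ nonzero vectors $\omega'$ with $0\le\omega_l'\le|\omega_l|$ for all $l$. Monotonicity therefore gives $a_\omega\le a_{(i)}$.

If $i\le n$, the usual count of lattice points under a hyperbola gives $j\le C_di\log^{d-1}n$. Then $a_\omega^2e^{-N_n/j}\le a_{(i)}^2e^{-N/i}\le\varepsilon_N^2$. If $i>n$, then $a_\omega^2\le a_{(i)}^2\le e\,\varepsilon_N^2$. Apply Theorem 4.4. ∎

### A.6 Proofs for Section 5

Define the folding map $\rho:\mathbb T^d\to[0,1]^d$ by $\rho(x)_l=2|x_l|_{\mathbb Z}$. A covariate with density $p$ is distributed as $\rho(x)$, where $x$ has density $p\circ\rho$ with the same bounds. Composition with $\rho$ preserves $L^2$ norms and turns continuous functions on the cube into continuous functions on the torus. The Gibbs design for a space of such functions depends only on the points $\rho(x_i)$. We may therefore apply Theorem 4.2 after folding.

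**Lemma A.8 (Uniform Precision).** *Let $\mathcal H$ be a finite-dimensional space of continuous centered functions on $\mathbb T^d$. Suppose that $K\ge1$, $K\log^3n\le c_0n/2$, and*

$$\|D_tg\|_\infty\le\sqrt K\|D_tg\|_2,\qquad\|D_tg\|_\infty\le n^2t\|g\|_2\tag{A.5}$$

*for all $g\in\mathcal H$ and $0<t\le1$. For a suitable norm on $\mathcal H$, Theorem 4.2 applies, and its last two terms sum to at most $2\exp(-cn/(K\log n))\|g\|_2$.*

*Proof.* Set $\|g\|_{\mathcal H}=\|g\|_2/R$, where $\log R=cn/(K\log n)$. Conditions (R1) and (R2) follow from the first bound in (A.5). By the second bound, the trivial partition of $\mathcal N_\delta$ is $t$-fine for $t\le n^{-5}/R$.

A standard Gaussian element for the norm $\|D_t\cdot\|_2$ has $E\|D_tG\|_q\le C\sqrt{qK}$. By Lemma A.7 and the dual Sudakov inequality, each doubling of $t$ costs at most $C\delta qK$. Hence (R3) holds with $L=CK\log n\log(nR)$, which is at most $c_0n/2$ for small $c$. ∎

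We also use the following consequence of (A.4). If $g$ depends on at most $r$ coordinates and $\|h\|_\infty\le t$, then

$$\|g(\cdot+h)-g\|_2\le C_r\|D_tg\|_2.\tag{A.6}$$

*Proof of Theorem 5.1.* Consider the continuous functions on $[0,1]$ that have integral zero and are polynomials of degree at most $\lceil s\rceil$ on each of $k$ equal intervals. Let $\mathcal H_u$ be the tensor product of these spaces over the coordinates in $u$, after folding. Set $\mathcal H=\bigoplus_{1\le|u|\le r}\mathcal H_u$.

*Step 1: Regularity.* A function $g\in\mathcal H_u$ is a continuous piecewise polynomial on a grid of mesh $1/(2k)$. Let $\|h\|_\infty\le t$ and put $\tau=\frac12(t\wedge\frac1{2k})$. Write $h=h'+h''$, where $h'$ is a grid vector with $\|h'\|_\infty\le t$ and $\|h''\|_\infty\le2\tau$.

The increment along $h'$ is a piecewise polynomial on the same grid. Its supremum is thus at most $Ck^{r/2}$ times its $L^2$ norm. The increment along $h''$ is at most $2\tau\sum_{l\in u}\|\partial_lg\|_\infty$, and

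$$\tau\|\partial_lg\|_\infty\le Ck^{r/2}\|g(\cdot+\tau e_l)-g\|_2.$$

To see the last bound, rescale a grid cell to the unit cube, so that the step becomes $\tau'\le1/2$. On half of the cell, the difference quotient equals $(1+\tau'\partial_l/2+\cdots)\partial_lg$. On polynomials of bounded degree, the operator in parentheses has a uniformly bounded inverse. Equivalence of norms then gives the bound.

With (A.6), these estimates give $\|D_tg\|_\infty\le Ck^{r/2}\|D_tg\|_2$ on each $\mathcal H_u$. There are at most $d^r$ such spaces, and their Fourier supports are disjoint. By Cauchy-Schwarz, the first bound in (A.5) holds on $\mathcal H$ with $K=C(dk)^r$. Markov's inequality on each cell gives $\|D_tg\|_\infty\le Ctk\sqrt K\|g\|_2$, which implies the second.

*Step 2: Upper bounds.* Let $g_u$ be the $L^2$ projection of $m_u$ onto the full tensor-product spline space. The univariate spline space contains the constants, so this projection preserves centering and $g_u\in\mathcal H_u$. Spline approximation gives $\|m_u-g_u\|_2\le Ck^{-s}\|m_u\|_{H^s}$. Put $g=\sum_ug_u$. Then $\|g\|_2\le C$, and since $a+g\in\mathcal G_r$,

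$$4E[(m(\psi)-a-g(\psi))^2]\le\Delta_r(P)+Ck^{-2s}.$$

Apply Lemma A.8, and square the oracle inequality using $(x+y)^2\le(1+1/n)x^2+(1+n)y^2$. The remainder is at most $Cn\exp(-c\log^2n)\le Ck^{-2s}$. This proves (5.1). The largest permitted $k$ gives the upper bound in (5.2).

*Step 3: Lower bound.* Let $k$ be the least positive integer with $\binom drk^r\ge n$. Consider the frequencies with exactly $r$ nonzero coordinates, each in $\{1,\dots,k\}$. For any design, (3.1) shows that one of them has $t_\omega\ge c$. With uniform covariates, the models $ck^{-s}\cos(2\pi\omega'x)$ and $ck^{-s}\sin(2\pi\omega'x)$ belong to the class and are correctly specified. One of the two has excess variance at least $ck^{-2s}\ge c(d^r/n)^{2s/r}$. ∎

*Proof of Theorem 5.2.* *Upper bound.* Let $\mathcal H$ consist of the functions $g=F\circ\rho$, where $F$ is a centered polynomial of degree at most $k$ in each coordinate. If $\|h\|_\infty\le t$, then $\rho(x)$ and $\rho(x+h)$ are joined inside the cube by at most $4d$ coordinate steps, each of length $\tau\le t/2$.

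The increment $F(\cdot+\tau e_l)-F$ is a polynomial on a box of volume at least $1/2$. By Nikolskii's inequality, its supremum there is at most $Ck^d$ times its $L^2$ norm. That norm is at most $C\|g(\cdot+\tau e_l/2)-g\|_2$. By (A.6), the first bound in (A.5) holds with $K=Ck^{2d}$. The second follows from Markov's inequality.

Bernstein's approximation theorem gives, for each $m\in\mathcal A$, a polynomial of this degree with uniform error at most $Ce^{-ck}$. Lemma A.8 yields

$$\mathcal V_n^{1/2}\le Ce^{-ck}+C\exp\big(-cn/(k^{2d}\log n)\big).$$

Take $k=\lfloor(n/\log n)^{1/(2d+1)}\rfloor$, which satisfies $K\log^3n\le c_0n/2$ for large $n$.

*Lower bound.* Put $k=\lceil(n\log^{2d}n)^{1/(2d+1)}\rceil$ and $w=(\log n/k)^2$. With $T_k$ the Chebyshev polynomial, define

$$F_1(y)=T_k\Big(\frac{1+w-2y}{1-w}\Big)\Big/T_k\Big(\frac{1+w}{1-w}\Big).$$

Then $F_1(0)=1$, $|F_1|\le1$ on $[0,1]$, and $|F_1|\le2e^{-2k\sqrt w}=2n^{-2}$ on $[w,1]$. Markov's inequality gives $F_1\ge1/2$ on $[0,1/(4k^2)]$. Let $F(x)=\prod_lF_1(x_l)$. Bernstein's bound on the complex growth of polynomials gives $e^{-Ck}F\in\mathcal A$.

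Take uniform covariates. Consider the event that $\psi_1\in[0,1/(4k^2)]^d$ and no other unit lies in $[0,w]^d$. It has probability $(4k^2)^{-d}(1-w^d)^{n-1}$. On this event, every allocation satisfies $|\sum_iz_iF(\psi_i)|\ge2^{-d}-2/n$. For the outcome model $e^{-Ck}F$, every design therefore has

$$\mathcal V_n\ge\exp\big(-C(k+\log n+nw^d)\big)\ge e^{-Ck},$$

because $nw^d\le k$. ∎
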